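# The minimax risk of adaptive sensing under structured sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing noisy linear measurements adaptively lowers the minimax mean squared error for sparse vectors by at most a logarithmic factor. When the support has additional structure, larger gains are known for support recovery in particular models, but the minimax error for a general family of supports has remained undetermined. We determine it for every family, up to a factor that is polylogarithmic in the sparsity and independent of the ambient dimension. With $m$ measurements and noise variance $\sigma^2$, it equals $\sigma^2\lambda^2/m$ up to this factor, where $\lambda$ is the largest eigenvalue of the subgraph of the hypercube formed by the admissible supports. The result holds once $m$ is nearly linear in the sparsity. Together with a formula for the nonadaptive risk, it identifies the structures for which adaptivity helps. The gain can be polynomial for blocks, submatrices and connected clusters in a grid, and is at most polylogarithmic for rooted trees.

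## 1 Introduction

Adaptive sensing concerns the estimation of a signal $x\in\mathbb R^n$ from observations

$$y_t=\langle a_t,x\rangle+\sigma g_t,\qquad t=1,\dots,m,$$

where the $g_t$ are independent standard Gaussians. The learner chooses each $a_t$ in the unit ball after seeing $y_1,\dots,y_{t-1}$. This is active linear regression with a fixed budget, and the basic question is what the feedback is worth. How small can the worst-case error be made, and how does it compare with that of the best design fixed in advance?

We answer this question when the support of $x$ belongs to an arbitrary known family of sets.

### Structured sparsity

In many learning problems the relevant coordinates come in groups, form a submatrix, or are connected in a graph. The signal then lies in a union of coordinate subspaces. Such models were developed in model-based compressed sensing [5] and in learning with structured sparsity [20]. The guarantees there are for fixed designs, and depend on the dimension and the number of the subspaces.

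### The value of adaptivity

For unstructured $s$-sparse vectors, Arias-Castro, Candès and Davenport [2] proved that every adaptive strategy has worst-case error at least of order $\sigma^2ns/m$. This is within a factor $\log(n/s)$ of the nonadaptive rate [9].

Their theorem leaves open what happens under structure. Subsequent work established benefits of adaptivity for trees [27], contiguous blocks [3], graph clusters [21], and intervals, stars and submatrices [10, 11]. These results concern support recovery when all active entries exceed a given size, and the rates are obtained model by model. To our knowledge, no earlier result determines the minimax estimation error for a general family.

**Contributions**

- In Theorem 2.4 we determine the adaptive minimax risk for every family of supports, up to a factor $O(\log^4 2s)$. This factor depends neither on $n$ nor on the number of supports.
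- The lower bound is a graph eigenvalue, holds for all adaptive linear measurements, and loses only an absolute constant in its derivation.
- The upper bound uses the structure only through counts of supports. It needs $m\gtrsim s\log^3 2n$, so it covers the compressive regime.
- In Corollary 2.8 we determine the gain from adaptivity up to logarithms. Its largest value is $\min\{s,n/s\}$. Section 3.3 evaluates it for standard models.

**Notation**

We write $[n]=\{1,\dots,n\}$, and $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$. The vector $x_V$ is $x$ with its entries outside $V$ set to zero. The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_j$ is the $j$th basis vector. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only.

## 2 Main result

**Definition 2.1 (Support family).** A *support family* is a collection $\mathcal S$ of subsets of $[n]$ that is closed under taking subsets and contains every singleton. Its *sparsity* is $s=\max_{S\in\mathcal S}|S|$.

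Every union of coordinate subspaces gives such a family once unused coordinates are deleted. By rotation invariance, the coordinates may refer to any orthonormal basis.

**Setup 2.2.**

**Signal class.** The signal belongs to $\mathcal T=\{x\in\mathbb R^n:\operatorname{supp}x\in\mathcal S\}$. Its nonzero entries are arbitrary.

**Measurements.** A strategy takes $m$ observations $y_t=\langle a_t,x\rangle+\sigma g_t$ with $\|a_t\|\le1$, and returns an estimate $\hat x$. It may be randomized. It is *nonadaptive* if the $a_t$ do not depend on the observations.

**Risk.** We set

$$R_{\rm ad}=\inf\ \sup_{x\in\mathcal T}\ \mathbb E\|\hat x-x\|^2,$$

with the infimum over all strategies. Restricting it to nonadaptive strategies defines $R_{\rm na}$.

**Definition 2.3 (Spectral radius and counting parameter).** Form the graph on $\mathcal S$ that joins $S$ to $S-j$ for every $j\in S$. Let $\lambda$ be the largest eigenvalue of its adjacency matrix. With $N_k$ the number of $k$-element sets in $\mathcal S$, let

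$$q_k=(k!\,N_k)^{1/k},\qquad \kappa=\max_{k\ge1}\,kq_k .$$

This graph is the one-inclusion graph of $\mathcal S$ [19]. Eigenvalues of subgraphs of the cube are studied in [7, 17].

**Theorem 2.4 (Adaptive minimax risk).** *Under Setup 2.2, if $m\ge Cs\log^3 2n$, then*

$$\frac{\sigma^2\lambda^2}{1024\,m}\ \le\ R_{\rm ad}\ \lesssim\ \frac{\sigma^2\kappa}{m}\log^4 2s\ \lesssim\ \frac{\sigma^2\lambda^2}{m}\log^4 2s .$$

*The lower bound holds for every $m$.*

The lower bound follows from Lemmas 3.2 and 3.3. The upper bounds follow from Propositions 3.1 and 3.6 and a restart argument, given in Section 5.3.

**Remark 2.5.** The eigenvalue can be read as an allocation of the budget. Let $f>0$ be the Perron eigenvector. Suppose that, on being told the rest $F$ of the support, we spent $(m/\lambda)f(F+j)/f(F)$ units on coordinate $j$. The eigenvalue equation at $F$ shows that these amounts sum to at most $m$. The same equation at $S$ shows that the resulting variances, summed over $j\in S$, are at most $\sigma^2\lambda^2/m$. The theorem nearly attains this value without such help.

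**Remark 2.6.** The range of $m$ is optimal up to logarithms, since the risk is infinite for $m<s$. In the bound involving $\kappa$, the exponent $4$ cannot be lowered below $2$; see Appendix B.

For comparison with fixed designs, define

$$\Gamma=\max\Big\{\sum_{j=1}^n\sqrt{p_j}\ :\ p\in\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}\Big\}.$$

**Theorem 2.7 (Nonadaptive minimax risk).** *If $m\ge Cs\log 2n$, then*

$$\frac{\sigma^2\Gamma^2}{16\,m}\le R_{\rm na}\lesssim\frac{\sigma^2\Gamma^2}{m}\log 2n .$$

The proof uses standard tools and is in Appendix A.

**Corollary 2.8 (Gain from adaptivity).** *If $m\ge Cs\log^32n$, then*

$$\frac{(\Gamma/\lambda)^2}{\log^42s}\lesssim\frac{R_{\rm na}}{R_{\rm ad}}\lesssim(\Gamma/\lambda)^2\log 2n .$$

*Moreover, $(\Gamma/\lambda)^2\le\min\{s,n/s\}$.*

The last claim follows from Proposition 3.1.

## 3 Adaptive sensing on a support family

From now on we rescale so that $\sigma=1$. We first compare the parameters.

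**Proposition 3.1.** *We have $\max\{n,s^2/e\}\le\kappa\le e\lambda^2$ and $\max\{\sqrt n,s\}\le\lambda\le2\Gamma\le2\sqrt{ns}$.*

*Proof.* Since $q_1=n$ and $q_s\ge(s!)^{1/s}\ge s/e$, the lower bound on $\kappa$ holds.

There are $kN_k$ edges between the sets of sizes $k$ and $k-1$, so $kN_k\le\lambda\sqrt{N_kN_{k-1}}$. Thus $k^2N_k\le\lambda^2N_{k-1}$, and by induction $(k!)^2N_k\le\lambda^{2k}$. This gives $q_k\le\lambda^2/(k!)^{1/k}\le e\lambda^2/k$.

The graph contains a star with $n$ leaves and an $s$-dimensional cube, which gives the lower bound on $\lambda$. Let $f$ be the unit Perron vector and $p_j=\sum_{S\ni j}f(S)^2$. By Cauchy–Schwarz,

$$\lambda/2=\sum_j\sum_{S\ni j}f(S)f(S-j)\le\sum_j\sqrt{p_j}\le\Gamma.$$

Finally, $\Gamma\le\sqrt{ns}$ because every feasible $p$ has $\sum_jp_j\le s$. ∎

### 3.1 Lower bounds from the graph

For a probability distribution $\nu$ on $\mathcal S$ and a vector $u$ with positive entries, put

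$$\Phi(\nu,u)=\sum_{X\in\mathcal S}\sum_{j\in X}\min\{u_j\,\nu(X),\ \nu(X-j)/u_j\}.$$

**Lemma 3.2 (Weighted Assouad bound).** *For all $\nu$ and $u$, we have $R_{\rm ad}\ge\Phi(\nu,u)^2/(16m)$.*

The weight $u_j$ sets the squared amplitude of coordinate $j$. If it could depend on $X$, each minimum could be made a geometric mean, and the choice $\nu=f^2$ would give $\lambda/2$. Such dependence is not allowed, because the amplitudes of the other coordinates could then reveal whether $j$ is active. The next lemma shows that this restriction costs only a constant.

**Lemma 3.3 (Fixed amplitudes suffice).** *There are $\nu$ and $u$ with $\Phi(\nu,u)\ge\lambda/8$.*

### 3.2 Shrinking a set of candidates

The strategy maintains a set of candidate coordinates. In each round it finds a random sample of active coordinates and uses the structure to discard candidates. A smaller candidate set then makes a larger sample affordable. The discarding step is purely combinatorial.

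**Lemma 3.4 (Containers).** *For $V\subseteq[n]$ and $k\ge1$, there is a map $H\mapsto\mathcal C_{V,k}(H)\subseteq V$, defined on all subsets of $V$, with $|\mathcal C_{V,k}(H)|\le k+q_k$ and the following property.*

*Let $S\in\mathcal S$. Let $H\subseteq S\cap V$ contain each $j\in V$ independently with probability $p_j$. Then $H\subseteq\mathcal C_{V,k}(H)$, and*

$$\mathbb E\sum_{j\in V\setminus\mathcal C_{V,k}(H)}p_j\le k-1 .$$

To describe the measurements, call an observation $\langle a,x\rangle+g$ with $a$ of any norm a *probe* of *energy* $\|a\|^2$. It is obtained by measuring $r=\lceil\|a\|^2\rceil$ times with $a/\sqrt r$ and dividing the sum by $\sqrt r$. Hence $P$ probes of total energy $E$ cost at most $P+E$ measurements.

Put $L=\lceil\log_2(s+1)\rceil$, so that $s<2^L\le2s$ and $L\le s$.

**Lemma 3.5 (Sampling active coordinates).** *For $V\subseteq[n]$ and $\eta>0$, there is a procedure that makes $O(s\log2n)$ probes and returns $\hat H\subseteq V$. For every $s$-sparse $x$, its expected energy is $O(L^2|V|/\eta)$, and there is a random set $H\subseteq V\cap\operatorname{supp}x$ such that:*

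1. *$\hat H=H$ with probability at least $1-1/(100s)$;*
2. *$H$ contains each $j\in V$ independently, with some probability $p_j$;*
3. *every $j\in V\setminus H$ satisfies $x_j^2\le9\eta\,(p_j+1/s)$.*

Applying these two lemmas with $k=2,4,\dots,2^L$ gives the following.

**Proposition 3.6 (Recovery with constant probability).** *For every $\varepsilon>0$ there is a procedure that makes $O(s\log^22n)$ probes, always uses energy $O(\kappa L^4/\varepsilon^2)$, and satisfies $\mathbb P(\|\hat x-x\|\le\varepsilon)\ge0.97$ for every $x\in\mathcal T$.*

The proofs of these statements are in Section 5.

### 3.3 Applications

**Unions of few subspaces**

Suppose that $\mathcal S$ has $M$ maximal sets. Appendix B shows that

$$\kappa\le s^2+en\,\frac{\log M}{\log(en/s)}.\tag{1}$$

A learner who knows the subspace has risk of order $s^2/m$. Under adaptive sensing, the cost of finding the subspace is therefore added to this risk. By contrast, whenever the symmetries of $\mathcal S$ act transitively on $[n]$, we have $\Gamma^2=ns$, however small $M$ is.

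**Standard models**

In each row below, $\mathcal S$ consists of the listed sets and their subsets. The entries give orders of magnitude and are verified in Appendix B.

| Maximal supports, of size $s$ | Adaptive: $\kappa$ | Nonadaptive: $\Gamma^2$ |
|---|---|---|
| All sets | $ns$ | $ns$ |
| Unions of $g$ blocks from a partition into equal blocks | $gn+s^2$ | $ns$ |
| $r\times r$ submatrices of a square matrix | $rn+s^2$ | $ns$ |
| Connected sets in a two-dimensional periodic grid | $n+s^2$ | $ns$ |
| Rooted subtrees of a complete binary tree, $s\ge\log_2(n+1)$ | between $ns/\log 2n$ and $ns$ | between $ns/\log 2n$ and $ns$ |

Single blocks and grid clusters attain the largest possible gain, $\min\{s,n/s\}$, up to logarithms.

For $s=\lfloor\sqrt n\rfloor$, the last two models both have $\log M\asymp s$. Their adaptive risks nevertheless differ by a factor of about $\sqrt n$. Thus the dimension and the order of $\log M$ do not determine the adaptive risk.

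## 4 Adaptivity in the literature

The closest result is the bound $R_{\rm ad}\gtrsim ns/m$ of [2] for unstructured sparsity. Lemma 3.2 follows its approach of changing one coordinate at a time and applying Pinsker's inequality. The prior in [2] has independent coordinates, and a general family need not carry a useful prior of that kind. Lemma 3.3 supplies the replacement. Its proof conditions on a random part of the support, a device known as pinning [24, 26].

Support recovery results [3, 10, 11, 21, 27] do not determine $R_{\rm ad}$, because a signal in $\mathcal T$ may vanish on any part of a structured set. For instance, the strategy of [27] descends a tree through its large entries and gains a polynomial factor. A signal carried by the leaves gives it nothing to follow, and the last row of the table shows that no other strategy repairs this. In [13] the measurement vectors are restricted to a given ensemble, whereas here the signals are structured and the measurements are free.

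The decision-estimation coefficient [15, 16] gives upper and lower bounds for general interactive problems. These bounds differ by a logarithmic covering number, which is at least of order $s$ here. Since $n\le\lambda^2\le4ns$, a gap of that size spans the whole range of possible answers.

Our strategy uses several known devices. Successive elimination of candidates goes back to distilled sensing [18] and sequential thresholding [23]. The random thresholds come from precision sampling [1], and the buckets from CountSketch [12]. Lemma 3.4 is a halving argument [22] for predicting with lists [25], arranged as a fingerprint algorithm in the manner of hypergraph containers [4, 8, 28].

## 5 Proofs

### 5.1 The lower bound

*Proof of Lemma 3.2.* Fix a strategy and let $E_j=\sum_ta_{t,j}^2$, so that $\sum_jE_j\le m$. Write $\mathbb P_x$ for the joint law of its internal randomness and its observations.

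Suppose that $x_j=0$ and $\theta>0$, and put $x^\pm=x\pm\theta\mathbf e_j$. The chain rule gives $\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^\pm})=\theta^2\mathbb E_xE_j/2$. By Pinsker's inequality,

$$\mathbb P_{x^+}(\hat x_j\le0)+\mathbb P_{x^-}(\hat x_j>0)\ge1-\theta\sqrt{\mathbb E_xE_j}\ge\tfrac12\big(1-\theta^2\mathbb E_xE_j\big).$$

Consequently,

$$\tfrac12\sum_{\pm}\mathbb E_{x^\pm}(\hat x_j-x_j^\pm)^2\ge\tfrac14\theta^2\big(1-\theta^2\mathbb E_xE_j\big).\tag{2}$$

Assume $\Phi=\Phi(\nu,u)>0$, and set $b=\Phi/(2m)$ and $\theta_j^2=bu_j$. For $X\in\mathcal S$, consider the random signal with entries $\pm\theta_j$ on $X$, with independent uniform signs, and zeros elsewhere. Under this signal, let $\ell_j(X)$ be the expected squared error in coordinate $j$, and let $\bar E_j(X)$ be the expectation of $E_j$. Averaging (2) over the other signs gives

$$\ell_j(X)\ge\tfrac14bu_j-\tfrac14b^2u_j^2\,\bar E_j(X-j),\qquad j\in X.$$

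Let $w(X,j)=\min\{\nu(X),\nu(X-j)/u_j^2\}$. Since $\ell_j\ge0$ and $w(X,j)\le\nu(X)$, the worst-case risk is at least

$$\sum_X\sum_{j\in X}w(X,j)\,\ell_j(X)\ge\frac{b\Phi}4-\frac{b^2}4\sum_X\sum_{j\in X}\nu(X-j)\,\bar E_j(X-j).$$

The last double sum is at most $\sum_{X'}\nu(X')\sum_j\bar E_j(X')\le m$. The risk is therefore at least $b\Phi/4-b^2m/4=\Phi^2/(16m)$. ∎

*Proof of Lemma 3.3.* The graph is connected, so its unit Perron vector $f$ is positive. By the variational characterization of $\lambda$, every distribution $\rho$ on $\mathcal S$ satisfies

$$\sum_{S\in\mathcal S}\sum_{j\in S}\sqrt{\rho(S)\rho(S-j)}\le\lambda/2,\tag{3}$$

with equality for $\rho=f^2$.

Draw $S$ with probability $f(S)^2$, and split it into $W$ and $X$ by independent fair coins. For disjoint $W,X$ with $W\cup X\in\mathcal S$, the joint law is

$$P(W,X)=f(W\cup X)^2\,2^{-|W|-|X|}.$$

Let $\rho$ be the law of $W$, and let $\nu_W$ be the conditional law of $X$. Both are distributions on $\mathcal S$, and $\rho$ is positive. Moving $j$ from $X$ to $W$ does not change $P$. Hence, whenever $j\notin W$ and $W+j\in\mathcal S$,

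$$\sum_{X\ni j}P(W,X)=\rho(W+j).\tag{4}$$

For these pairs put $u^W_j=\sqrt{\rho(W)/\rho(W+j)}$. Otherwise put $u_j^W=1$.

Consider all triples $(W,X,j)$ with $P(W,X)>0$ and $j\in X$, and define

$$A=u_j^W\,P(W,X),\qquad B=P(W,X-j)/u_j^W .$$

Fix $W$ and $j$. By (4), the sum of $A$ over $X$ equals $\sqrt{\rho(W)\rho(W+j)}$. The sum of $B$ over $X$ is at most $\rho(W)/u_j^W$, which is the same number. Summing over $W$ and $j$ and using (3), we get $\sum(A+B)\le\lambda$.

Next fix $S=W\cup X$ and $j\in S$. There are $2^{|S|-1}$ choices of $W\subseteq S-j$, and each gives $\sqrt{AB}=f(S)f(S-j)\,2^{1/2-|S|}$. Equality in (3) then yields $\sum\sqrt{AB}=\lambda/(2\sqrt2)$. By Cauchy–Schwarz,

$$\frac{\lambda^2}8\le\Big(\sum\min\{A,B\}\Big)\Big(\sum\max\{A,B\}\Big)\le\lambda\sum\min\{A,B\}.$$

Finally, $\sum\min\{A,B\}=\sum_W\rho(W)\,\Phi(\nu_W,u^W)$. Some $W$ therefore has $\Phi(\nu_W,u^W)\ge\lambda/8$. ∎

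### 5.2 Recovery with constant probability

*Proof of Lemma 3.4.* Let $N_k(F)$ count the $k$-element sets of $\mathcal S$ that contain $F$. If $|F|<k$ and $N_k(F)>0$, define the list

$$\Lambda(F)=\Big\{j\notin F:\ N_k(F+j)\ge\frac{k-|F|}{q_k}\,N_k(F)\Big\}.$$

Otherwise let $\Lambda(F)=\emptyset$. The identity $\sum_{j\notin F}N_k(F+j)=(k-|F|)N_k(F)$ shows that $|\Lambda(F)|\le q_k$.

Start from $F=\emptyset$. While $|F|<k$ and $V\setminus(F\cup\Lambda(F))$ has an index not yet inspected, inspect the smallest such index, and add it to $F$ if it lies in $H$. At the end return

$$\mathcal C_{V,k}(H)=V\cap(F\cup\Lambda(F)).$$

This set has at most $k+q_k$ elements.

Suppose that $H\subseteq S\in\mathcal S$. If $F$ reached size $k$, it would belong to $\mathcal S$, and $N_k(\cdot)$ would have been positive at each earlier value of $F$. Every added index lay outside the current list. Multiplying the $k$ resulting inequalities would give

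$$1=N_k(F)<N_k\,k!/q_k^k=1,$$

which is impossible.

Thus $|F|\le k-1$ at the end. Every index of $V$ outside the output has then been inspected and found not to lie in $H$. In particular, $H\subseteq\mathcal C_{V,k}(H)$.

Whether $j$ is ever inspected depends only on $H\setminus\{j\}$. By independence,

$$\mathbb E\sum_{j\text{ inspected}}p_j=\sum_j\mathbb P(j\text{ is inspected and }j\in H)=\mathbb E|F|\le k-1 .\qquad∎$$

*Proof of Lemma 3.5.* Assume $V\ne\emptyset$, and let $S=\operatorname{supp}x$ and $\delta=1/(400s^2)$. Draw independent uniform variables $U_j\in(0,1)$ and set

$$\theta_j^2=\eta\max\{U_j,1/s\},\qquad\text{so that}\qquad\mathbb E\,\theta_j^{-2}=(1+\log s)/\eta\lesssim L/\eta .$$

Call $j\in V$ *null* if $x_j=0$, and *strong* if $|x_j|\ge\theta_j$.

**Screening.** Condition on the thresholds. Initially all indices of $V$ are alive. A *ballot* assigns the living indices independently and uniformly to $16s$ buckets. It probes each bucket with $\sum_{j\in\text{bucket}}4\theta_j^{-1}\mathbf e_j$. An index receives a vote if the outcome of its bucket has modulus at least $2$.

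A given index shares its bucket with another index of $S$ with probability at most $1/16$. Also, $\mathbb P(|g|\ge2)<1/16$. So a null index receives a vote, or a strong index fails to receive one, with probability at most $1/8$.

Let $T\ge0$ be the least integer with $|V|\delta^{2^T}\le\delta$. At stage $l=0,\dots,T$, hold $r_l=\lceil4\cdot2^l\log(1/\delta)\rceil$ independent ballots. Keep alive the indices that receive more than $r_l/2$ votes. By Hoeffding's inequality, this stage keeps a given null index, or drops a given strong one, with conditional probability at most $e^{-9r_l/32}\le\delta^{2^l}$.

Let $K$ be the set of survivors, replaced by $\emptyset$ if it has more than $s$ elements. With probability at least $1-\delta-2s\delta$,

$$\{j\in V:j\text{ is strong}\}\subseteq K\subseteq S.\tag{5}$$

There are $O(L+\log|V|)$ ballots, and so $O(s\log2n)$ probes. The expected number of ballots in which a null index takes part is at most $r_0+\sum_{l\ge1}r_l\delta^{2^{l-1}}\lesssim L$. Each participation costs energy $16\theta_j^{-2}$. Averaging over the thresholds, the expected energy is at most a constant times

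$$\frac L\eta\Big(L|V|+\min\{s,|V|\}\log|V|\Big)\lesssim\frac{L^2|V|}\eta ,$$

where we used $\log|V|\le\log s+|V|/s$.

**Confirmation.** Probe each coordinate $j\in K$ separately, with energy $2\log(2/\delta)/\theta_j^2$. This takes at most $s$ probes and expected energy $O(L^2|V|/\eta)$. After rescaling, the outcome is $x_j+\theta_j\zeta_j$, where $\zeta_j$ is Gaussian with $\mathbb P(|\zeta_j|>1)\le\delta$. Return

$$\hat H=\{j\in K:|x_j+\theta_j\zeta_j|\ge2\theta_j\}.$$

For the analysis, draw the $\zeta_j$ in advance for all $j\in V$, independently of everything else. Let $\bar\zeta_j$ be $\zeta_j$ clipped to $[-1,1]$, and define

$$H=\{j\in V:|x_j+\theta_j\bar\zeta_j|\ge2\theta_j\}.$$

Membership of $j$ depends only on $(U_j,\zeta_j)$, which proves item 2.

Every member of $H$ is strong, so $H\subseteq S$. If (5) holds and $|\zeta_j|\le1$ on $S\cap V$, then $\hat H=H$. This fails with probability at most $4s\delta=1/(100s)$, which proves item 1.

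Finally, $|x_j|\ge3\theta_j$ forces $j\in H$. Hence $j\notin H$ implies $x_j^2<9\eta$. If in addition $x_j^2\ge9\eta/s$, then

$$p_j\ge\mathbb P\big(U_j\le x_j^2/(9\eta)\big)=x_j^2/(9\eta).$$

This proves item 3. ∎

*Proof of Proposition 3.6.* Put $\tau=\varepsilon^2/1100$ and $V_0=[n]$. For $i=1,\dots,L$, apply Lemma 3.5 to $V_{i-1}$ with $\eta_i=\tau/(L2^i)$. Call its output $\hat H_i$, and set

$$V_i=\mathcal C_{V_{i-1},\,2^i}(\hat H_i).$$

Since $2^L>s$, we have $q_{2^L}=0$ and $|V_L|\le2s$. Estimate each coordinate in $V_L$ by one probe of energy $s/\tau$, and set all other coordinates to zero. The total number of probes is $O(Ls\log2n)$.

**Energy.** For $1\le i\le L$, Lemma 3.4 and $q_1=n$ give $|V_{i-1}|\le2^{i-1}+q_{2^{i-1}}$, whatever the observations. By Proposition 3.1,

$$2^{i-1}|V_{i-1}|\le s^2+\kappa\le4\kappa .$$

Round $i$ therefore has expected energy $O(L^2|V_{i-1}|/\eta_i)=O(L^3\kappa/\tau)$. The final step uses energy at most $2s^2/\tau$. The expected total is at most $C\kappa L^4/\tau$.

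**Error.** Let $H_i$ be the random set that Lemma 3.5 provides in round $i$, conditionally on the earlier rounds. Let $D_i$ be the sum of $x_j^2$ over $V_{i-1}\setminus\mathcal C_{V_{i-1},2^i}(H_i)$. All these indices lie outside $H_i$, and at most $s$ of them are active. Item 3 of Lemma 3.5 and Lemma 3.4 give

$$\mathbb ED_i\le9\eta_i\big((2^i-1)+1\big)=9\tau/L .$$

The squared error $D'$ on $V_L$ has expectation at most $2\tau$.

With probability at least $1-L/(100s)\ge0.99$, we have $\hat H_i=H_i$ for all $i$. On this event, $\|\hat x-x\|^2=\sum_iD_i+D'$. By Markov's inequality, the right side exceeds $1100\tau=\varepsilon^2$ with probability at most $0.01$.

To make the energy bound deterministic, stop and return $0$ if the next probe would bring the total above $100C\kappa L^4/\tau$. This happens with probability at most $0.01$. ∎

### 5.3 Proof of Theorem 2.4

Lemmas 3.2 and 3.3 give $R_{\rm ad}\ge\lambda^2/(1024m)$, and Proposition 3.1 gives $\kappa\le e\lambda^2$. It remains to turn Proposition 3.6 into a bound in expectation. Since $\mathcal T$ is unbounded, we validate each estimate before using it.

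An *attempt at accuracy $\varepsilon$* runs Proposition 3.6 to obtain $\hat x$, and then draws independent $w_1,w_2\sim\mathcal N(0,I_n)$. It rejects if $\|w_1\|^2+\|w_2\|^2>200n$, which has probability at most $0.01$. Otherwise it probes with $w_1/\varepsilon$ and $w_2/\varepsilon$ and computes

$$Z_i=\langle w_i,x-\hat x\rangle/\varepsilon+g_i,\qquad i=1,2.$$

It accepts if $Z_1^2+Z_2^2\le20$. As $n\le\kappa$, an attempt uses energy at most $C_1\kappa L^4/\varepsilon^2$, for an absolute constant $C_1$.

Regard the $Z_i$ as defined even when the probes are not made. Given $\hat x$, the variable $Z_1^2+Z_2^2$ is exponential with mean $2v$, where $v=1+\|x-\hat x\|^2/\varepsilon^2$. If $\|x-\hat x\|\le\varepsilon$, it exceeds $20$ with probability at most $e^{-5}<0.01$. In all cases it is at most $20$ with probability at most $10/v$. Therefore

$$\mathbb P(\text{accept})\ge0.95,\qquad\mathbb E\big[\|\hat x-x\|^2\mathbf 1_{\text{accept}}\big]\le10\varepsilon^2 .\tag{6}$$

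Make independent attempts $r=1,\dots,r_0=\lceil\log2n\rceil$, with $\varepsilon_r^2=2^{r+2}C_1\kappa L^4/m$. Return the first accepted estimate. The attempts use energy at most $m/4$ and make $O(s\log^32n)$ probes, which is at most $m/4$ by hypothesis. They thus cost at most $m/2$ measurements.

If every attempt is rejected, use the estimator of Theorem 2.7 with $\lfloor m/2\rfloor$ fresh measurements. Its risk is $O(ns\log(2n)/m)=O(n^3/m)$. By (6), the overall risk is at most

$$\sum_{r\ge1}20^{-(r-1)}\cdot10\,\varepsilon_r^2+20^{-r_0}\,\frac{Cn^3}m\lesssim\frac{\kappa L^4+n}m\lesssim\frac{\kappa L^4}m .\qquad∎$$

## 6 Conclusion

For every structured sparsity model, the adaptive minimax risk is governed by the spectral radius of the graph of supports. Up to logarithms, it can also be read from the number of supports of each size.

Three questions remain. We do not know the exact logarithmic factor between $R_{\rm ad}$ and $\sigma^2\lambda^2/m$. We make no claim about running time, since the counts $N_k(F)$ can be hard to compute. Finally, our arguments need the subspaces to be spanned by vectors of a common orthonormal basis, and a characterization for subspaces in general position is open.

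## Appendix A. The nonadaptive risk

*Proof of Theorem 2.7.* Let $p$ attain the maximum that defines $\Gamma$. All $p_j$ are positive, because every singleton is admissible and the square root has infinite slope at zero.

**Lower bound.** For a nonadaptive strategy, $\bar E_j=\mathbb EE_j$ does not depend on the signal. If some $\bar E_j=0$, then (2) shows that the risk is infinite. Otherwise draw a support with marginals $p$, and give its entries independent signs and squared amplitudes $1/(2\bar E_j)$. By (2) and Cauchy–Schwarz, the risk is at least

$$\sum_j\frac{p_j}{16\bar E_j}\ge\frac{\Gamma^2}{16m}.$$

**Upper bound.** First-order optimality of $p$ in the direction of $\mathbf 1_S$ gives $\sum_{j\in S}p_j^{-1/2}\le\Gamma$. So the probability vector $\pi_j=\sqrt{p_j}/\Gamma$ satisfies

$$\sum_{j\in S}1/\pi_j\le\Gamma^2\qquad\text{for all }S\in\mathcal S.\tag{7}$$

Put $z_j=\sqrt{\pi_j}\,x_j$. For a sign vector $\xi$, the measurement vector $(\xi_j\sqrt{\pi_j})_j$ has unit norm and observes $\langle\xi,z\rangle$. Let $m'=\lfloor m/2\rfloor$.

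For $m'\ge Cs\log2n$, there is a matrix $B\in\{\pm1\}^{m'\times n}$ with $\|Bv\|^2\ge m'\|v\|^2/2$ for all $2s$-sparse $v$ [6]. Observe $Bz+g$, and let $\bar z$ be a least-squares fit among $s$-sparse vectors. Then $\|B(\bar z-z)\|\le2\|g\|$, so $\mathbb E\|\bar z-z\|^2\le8$.

Take $m'$ further observations $y_t=\langle\xi_t,z\rangle+g_t$ with independent uniform sign vectors. Form the debiased estimate (compare [14])

$$\tilde z=\bar z+\frac1{m'}\sum_t\big(y_t-\langle\xi_t,\bar z\rangle\big)\xi_t .$$

Its $j$th error is

$$\tilde z_j-z_j=\frac1{m'}\sum_t\xi_{t,j}\Big(g_t+\sum_{i\ne j}\xi_{t,i}(z_i-\bar z_i)\Big).$$

Given $\bar z$, this is centered and sub-Gaussian with variance proxy $(1+\|z-\bar z\|^2)/m'$. Hence $D=\|\tilde z-z\|_\infty$ satisfies $\mathbb ED^2\lesssim\log(2n)/m$.

Let $\hat z$ be a point of $\mathcal T$ closest to $\tilde z$ in the maximum norm, and put $\hat x_j=\hat z_j/\sqrt{\pi_j}$. Then $\|\hat z-z\|_\infty\le2D$, and $\hat z-z$ is supported on a union of two members of $\mathcal S$. By (7), $\|\hat x-x\|^2\le8\Gamma^2D^2$. ∎

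## Appendix B. Counting supports

We use two simple facts. First, if all $g$-element sets belong to $\mathcal S$, then $q_g\ge(n!)^{1/n}$, so

$$\kappa\ge gn/e .\tag{8}$$

Second, if the symmetries of $\mathcal S$ are transitive, averaging a set of size $s$ over them gives $p_j=s/n$, so $\Gamma^2=ns$. This covers the nonadaptive column in the first four rows of the table.

**Proof of (1).** Let $g=\log M/\log(en/s)$. For $k\le g$ we have $kq_k\le gn$. For $g<k\le s$, use $k!N_k\le Ms^k$ and the inequality $t^\alpha\le1+\alpha t$, valid for $0\le\alpha\le1$. This gives

$$kq_k\le ks\,(en/s)^{g/k}\le ks+egn\le s^2+egn .$$

**Unstructured sets, blocks and submatrices.** Always $\kappa\le ns$, so (8) settles the first row. Unions of $g$ blocks have $M\le(en/s)^g$ and include all $g$-element sets. Submatrices of size $r\times r$ have $M\le(en/s)^{2r}$ and include all $r$-element sets. The stated orders follow from (1), (8) and $\kappa\ge s^2/e$.

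**Grid clusters.** A connected set of size $s$ is traversed by a walk of length at most $2s$. A $k$-element subset of it, with $2\le k\le s$, is therefore described by one vertex and $k-1$ displacements in $\mathbb Z^2$ of total $\ell_1$ length at most $2s$. With $d=2(k-1)$,

$$N_k\le n\,2^d\binom{2s+d}{d}\le n\,(8es/k)^{2(k-1)}.$$

Thus $kq_k\le k^2N_k^{1/k}\lesssim n^{1/k}(s^2)^{1-1/k}\le n+s^2$. Proposition 3.1 gives the matching lower bound.

**Rooted trees.** Each path from the root has at most $\log_2(n+1)$ vertices. Any $\lfloor s/\log_2(n+1)\rfloor$ vertices therefore lie in a rooted subtree of size $s$. By (8), $\kappa\gtrsim ns/\log2n$. Proposition 3.1 gives $\kappa\lesssim\Gamma^2\le ns$.

**The claim in Remark 2.6.** Let $Q=16^h$. For $i=1,\dots,h$, take disjoint groups of $n_i=Q/4^i$ coordinates, and allow at most $k_i=4^i$ active coordinates in group $i$. Then $h\asymp\log2s$.

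The graph is a Cartesian product, so its largest eigenvalue is the sum of those of the factors. Each of these is at least $\sqrt Q/e$, by (8) and Proposition 3.1. Hence $\lambda^2\gtrsim h^2Q$.

To bound $\kappa$, fix $k$ and put $t=k^2/Q$. Then

$$N_kt^k\le\prod_{i=1}^h\ \sum_{r\le k_i}\frac{(n_it)^r}{r!}.$$

The logarithm of the $i$th factor is at most $k^2/k_i$ when $k_i\ge k$. It is at most $k_i\big(1+2\log(k/k_i)\big)$ when $k_i<k$. These bounds sum to $O(k)$, so $kq_k\le k^2N_k^{1/k}\lesssim Q$. The lower bound in Theorem 2.4 now gives $R_{\rm ad}\gtrsim(\kappa/m)\log^22s$ for this family.
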